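# Generalized linear fractional programming with interval data and denominators that may change sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Hladík showed that at most four real programs determine the range of optimal values of an interval generalized linear fractional program. He assumed non-negative variables, inequality constraints, and denominators that cannot become negative. We remove these three assumptions, treating non-negativity of the denominators as a constraint of each instance. With non-negative variables and inequality constraints, one real program gives the lower bound. One more gives the upper bound if that bound is non-negative or Hladík's sign assumption holds. In general, the upper bound takes at most $\min\{2^k,\,O(n2^n\log(k+2))\}$ programs. Here $n$ is the number of variables, and $k$ counts the interval equations and the uncertain denominators that can become negative. For $k,n\ge2$ we determine exactly which fixed lists of sign patterns yield this bound. The base of $2^k$ is optimal under the Strong Exponential Time Hypothesis. If the signs of the denominators are not constrained at all, the upper bound is $\Sigma_2^p$-hard to compute. Finally, we compute exactly the supremum of the tolerances that keep all optimal values within given limits.

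## 1 Introduction

The coefficients of an optimization model are often known only up to lower and upper estimates. One then wants the best and the worst optimal value compatible with these estimates.

For linear programming this question is classical [3, 17], and a duality-based scheme for nonlinear programs is given in [6]. Mostafaee and Hladík [11] treated a single linear ratio under general interval linear constraints and certain dependencies. Robust fractional programming [4] studies a related worst case, assuming that the denominator is positive for all data.

The closest earlier work is Hladík's paper [5] on the problem
$$\inf\ \lambda\ \text{ subject to }\ Ax\le\lambda Bx,\ Cx\le c,\ x\ge0$$
with interval data. It assumes:

(A1) For every choice of the data, $Cx\le c$, $x\ge0$ implies $Bx\ge0$.

Its Theorem 1 computes the range of optimal values by at most four real programs. Its Theorem 2 computes, under two further assumptions, a tolerance for the data that keeps the optimal value within given limits. That tolerance need not be maximal.

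Assumption (A1) fails once the intervals are wide enough for some denominator to become negative. The problem can then be read in two ways, which coincide under (A1), and we treat both.

In the first reading, $Bx\ge0$ is a constraint of each instance, so every instance stays quasiconvex. Theorem 1 gives the exact range for arbitrary interval data, allowing also free variables and interval equations. In the setting of [5] it uses two real programs instead of up to four. Theorem 2 shows in what sense our number of programs for the upper bound is optimal. Theorem 4 solves the tolerance problem exactly.

In the second reading, the signs of the denominators are unrestricted. Theorem 3 shows that the upper bound is then, in general, not the optimal value of any rational program of this type and of polynomial size. This holds even if a single denominator violates (A1).

Our starting point is the theory of interval linear systems. For fixed $\lambda$, the substitution $s=Bx$ and the solvability criteria of Rohn [17] and Hladík [7] lead to an enumeration of all sign patterns of the denominators and equations. We discard the rows that need no enumeration. Then we use Helly's theorem to replace the remaining patterns by a universal family, a standard tool of derandomization [9, 12].

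## 2 Bounds on optimal values

We study the problem
$$\inf\ \lambda\ \text{ subject to }\ Ax\le\lambda Bx,\ Bx\ge0,\ Cx\le c,\ Dx=0,\ x\in X. \tag{1}$$
Here $A,B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{l\times n}$, $D\in\mathbb R^{q\times n}$ and $X=\{x\mid x_j\ge0\text{ for }j\notin F\}$. The number of free variables is $p=|F|$. Constant terms are expressed through a variable fixed to one, and equations with exact coefficients can be put into $Cx\le c$. The rows of $A$ and $B$ are the *ratios* $1,\dots,m$. The rows of $D$ are indexed by $E=\{m+1,\dots,m+q\}$.

The data vary independently in $\boldsymbol A=[\underline A,\overline A]=[A^0-A^\Delta,A^0+A^\Delta]$ and in similarly written $\boldsymbol B,\boldsymbol C,\boldsymbol c,\boldsymbol D$. Each choice is an *instance*. Let $\underline f$ and $\overline f$ be the infimum and the supremum of the optimal values of all instances, with $\inf\emptyset=\infty$. The setting of [5] is $p=q=0$ together with (A1).

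A *real program* is a problem
$$\inf\ \lambda\ \text{ subject to }\ Pz\le\lambda Qz,\ z\in Z, \tag{2}$$
where $Z$ is a polyhedron on which $Qz\ge0$. If it is feasible at $\lambda$, it is feasible at every larger value. Its optimal value can be computed to any accuracy in polynomial time; see [13].

Put $A^\pm(x):=A^0x\pm A^\Delta|x|$, and likewise for $B,C,D$. As $A$ runs through $\boldsymbol A$, the vector $Ax$ fills the box $[A^-(x),A^+(x)]$, as in the Oettli–Prager theorem [14].

For $J\subseteq F$, let $X_J$ be the orthant with $x_j\le0$ for $j\in J$ and $x_j\ge0$ otherwise. Define
$$\begin{aligned}L_J:=\inf\ \lambda\ \text{ subject to }\ &A^-(x)\le\lambda s,\ \ s\ge0,\ \ B^-(x)\le s\le B^+(x),\\ &C^-(x)\le\overline c,\ \ D^-(x)\le0\le D^+(x),\ \ x\in X_J.\end{aligned}\tag{3}$$
This is a real program, because $|x|$ is linear on $X_J$.

For the upper bound we attach two conditions to each row $i$:

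| | ratio $i\le m$ | equation $i\in E$ |
|---|---|---|
| $(i+)$ | $A_i^+(x)\le\lambda s_i^+,\ \ s_i^+\ge0,\ \ s_i^+\ge B_i^+(x)$ | $D_i^+(x)\le0$ |
| $(i-)$ | $A_i^+(x)\le\lambda s_i^-,\ \ 0\le s_i^-\le B_i^-(x)$ | $D_i^-(x)\ge0$ |

Fix a set of rows $K\supseteq E$. For $I\subseteq K$ define
$$\begin{aligned}U_I:=\inf\ \lambda\ \text{ subject to }\ &x\in X,\ \ C^+(x)\le\underline c,\\ &(i+)\text{ for }i\in I,\quad (i-)\text{ for }i\in K\setminus I,\\ &\text{both }(i+)\text{ and }(i-)\text{ for }i\notin K.\end{aligned}\tag{4}$$
Replacing $|x|$ by a variable $v$ with $-v\le x\le v$ gives an equivalent real program, since increasing $v$ only tightens the constraints.

Call a ratio $i$ *critical* if $B_i^\Delta\ne0$ and the system
$$x\in X,\quad C^+(x)\le\underline c,\quad A^+(x)\le0,\quad B_i^-(x)<0$$
is solvable. For $p=0$ this is tested by one linear program. For $p>0$ the test can be avoided, as any superset of the critical ratios will do. In the setting of [5], no ratio is critical.

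A family $\mathcal I$ of subsets of a $k$-element set is *$t$-universal* if, for every subset $T$ with $|T|\le t$ and every $J\subseteq T$, some $I\in\mathcal I$ satisfies $I\cap T=J$. Let $N(k,t)$ be the least size of such a family. Then $N(k,t)\le2^k$, and a random choice gives $N(k,t)=O(t2^t\log k)$ for $k\ge2$ [9]. A family of size $2^tt^{O(\log t)}\log k$ can be constructed in time polynomial in $k$ and this size [12].

We use the following theorem of Rohn and Kreslová [18]. *If a system of linear inequalities with independent interval coefficients is solvable for every choice of the coefficients, then one vector solves it for all choices.*

**Lemma 1.** *Let $\lambda\in\mathbb R$, let $K\supseteq E$, and let $\mathcal I$ be an $n$-universal family on $K$.*

1. *If (4) is feasible at $\lambda$ for every $I\in\mathcal I$, then every instance is feasible at $\lambda$.*
2. *Suppose that $\lambda\ge0$ or that $K$ contains all critical ratios. If every instance is feasible at $\lambda$, then (4) is feasible at $\lambda$ for every $I\subseteq K$.*

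*Proof.* 1. We first show that (4) is feasible at $\lambda$ for every $I\subseteq K$. For $i\in K$, let $R_i\subseteq\mathbb R^n$ be the set of those $x$ for which the condition that $I$ selects for row $i$ can be met. Let $W$ be the set of those $x$ for which the remaining constraints of (4) can be met. All these sets are convex, and every $R_i$ contains the origin.

Take at most $n+1$ of these sets. If $W$ is not among them, they share the origin. Otherwise they are $W$ and $R_i$, $i\in T$, with $|T|\le n$. Some $I'\in\mathcal I$ has $I'\cap T=I\cap T$, and a solution of (4) for $I'$ lies in all of them. By Helly's theorem, $W\cap\bigcap_{i\in K}R_i\neq\emptyset$.

Now fix an instance. Let $Y$ be the convex set of pairs $(x,s)$ with
$$x\in X,\quad Cx\le c,\quad Ax\le\lambda s,\quad s\ge0,\quad s_i=B_ix\ \ (i\notin K).$$
Define a linear map $\Phi:Y\to\mathbb R^K$ by $\Phi_i=s_i-B_ix$ for ratios and $\Phi_i=-D_ix$ for equations. It suffices to find a zero of $\Phi$.

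Consider a solution of (4) for a set $I$. For $i\notin K$ we have $0\le s_i^-\le B_ix\le s_i^+$, and hence
$$A_ix\le\min(\lambda s_i^-,\lambda s_i^+)\le\lambda B_ix.$$
For the ratios in $K$, put $s_i=s_i^+$ if $i\in I$ and $s_i=s_i^-$ otherwise. We obtain a point of $Y$ with $\Phi_i\ge0$ on $I$ and $\Phi_i\le0$ on $K\setminus I$. Thus the convex set $\Phi(Y)$ meets every closed orthant.

Such a set contains the origin. Indeed, choose one point from each orthant, and pair the orthants that differ only in the last sign. In each pair take a convex combination whose last coordinate is zero. Then repeat with the preceding coordinate.

2. Fix $I\subseteq K$. Form a system of interval inequalities in $(x,s)$, consisting of $x\in X$, $Cx\le c$, $Ax\le\lambda s$, $s\ge0$ and the following:

- for $i\in I$, the inequality $B_ix\le s_i$ (ratio) or $D_ix\le0$ (equation);
- for $i\in K\setminus I$, the inequality $B_ix\ge s_i$ (ratio) or $D_ix\ge0$ (equation);
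- for $i\notin K$ with $B_i^\Delta=0$, both $B_ix\le s_i$ and $B_ix\ge s_i$;
- for the other $i\notin K$, the inequality $B_ix\ge s_i$ if $\lambda\ge0$, and $B_ix\le s_i$ if $\lambda<0$.

Each nondegenerate interval occurs once, and each choice of the coefficients admits a solution with $s=Bx$. By the Rohn–Kreslová theorem there is a common solution $(x,s)$. It gives all constraints of (4), except for one of the two conditions for each row of the last kind.

If $\lambda\ge0$, such a row satisfies $(i-)$. Then $B_i^+(x)\ge s_i\ge0$, so $(i+)$ holds with $s_i^+=B_i^+(x)$.

If $\lambda<0$, the row satisfies $(i+)$, and $A^+(x)\le\lambda s\le0$. The row is not critical, so $B_i^-(x)\ge0$. Hence $(i-)$ holds with $s_i^-=0$. □

**Theorem 1.** *For arbitrary interval data in (1), the following hold.*

1. *(Lower bound) If $\mathcal J$ is a $(2m+l+q)$-universal family on $F$, then*
$$\underline f=\min_{J\in\mathcal J}L_J.$$
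2. *(Upper bound) Let $\mathcal I$ be an $n$-universal family on a set $K\supseteq E$, and put $U:=\max_{I\in\mathcal I}U_I$. Then*
$$\overline f\le U\quad\text{and}\quad\max(\overline f,0)=\max(U,0).$$
*If $K$ contains all critical ratios, then $\overline f=U$.*

*Proof.* 1. (Lower bound) Let $(\lambda,x,s)$ be feasible in (3). Choose an instance with $Ax=A^-(x)$, $Bx=s$, $Cx=C^-(x)$, $c=\overline c$ and $Dx=0$. Then $(\lambda,x)$ is feasible for it, so $\underline f\le L_J$.

Conversely, let $(\lambda,x)$ be feasible for an instance. Stack $A,B,C,D$ into one matrix $M$ with $2m+l+q$ rows. The vector $Mx$ is a non-negative combination of the columns $\operatorname{sgn}(x_j)M_{\bullet j}$ with $x_j\ne0$. By Carathéodory's theorem for cones, some $x'\in X$ with at most $2m+l+q$ nonzero entries satisfies $Mx'=Mx$. Universality gives $J\in\mathcal J$ with $x'\in X_J$. The triple $(\lambda,x',Bx')$ is feasible in (3), so $L_J\le\lambda$.

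2. (Upper bound) For $\lambda>U$, every instance is feasible at $\lambda$ by part 1 of Lemma 1. Hence $\overline f\le U$.

For $\lambda>\max(\overline f,0)$, part 2 of the lemma gives $U\le\lambda$. Hence $U\le\max(\overline f,0)$. If $K$ contains all critical ratios, the same argument applies to every $\lambda>\overline f$ and gives $U\le\overline f$. □

In particular, both bounds are fixed-parameter tractable to any prescribed accuracy: $\underline f$ in the number of rows, and $\overline f$ in the number of variables. Taking $F=E=\emptyset$, we obtain the direct extension of [5, Theorem 1].

**Corollary 1.** *Let $p=q=0$, and let $k$ be the number of critical ratios. One real program gives $\underline f$. A second one, namely (4) with $K=\emptyset$, decides whether $\overline f>0$. Its value is $\overline f$ whenever $\overline f\ge0$ or $k=0$, in particular under (A1). In all cases, $N(k,n)$ real programs give $\overline f$.*

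**Example 1.** Let $x_1=1$ and $x_2\ge0$. Take the two ratios $-x_1/(b_ix_1+x_2)$ with $b_1\in[-1,0]$ and $b_2\in[-4,-2]$. An instance has value $-1/(b_1-b_2)$, so the range is $[-1,-\tfrac14]$. The matrices $\underline B$ and $\overline B$, which suffice under (A1), give only $-\tfrac13$ and $-\tfrac12$. Both ratios are critical, and Theorem 1 returns $L_\emptyset=-1$ and $U_{\{1\}}=-\tfrac14$.

## 3 Number of real programs

The growth of the number of programs with $k$ cannot be avoided, even for non-negative variables and inequality constraints. We use the following consequence of the Strong Exponential Time Hypothesis (SETH) [8]. For no $\varepsilon>0$ can satisfiability of CNF formulas in $k$ variables be decided in time $(2-\varepsilon)^k$ times a polynomial in the input size.

**Theorem 2.** *Let $p=q=0$, and let only $B$ be uncertain.*

1. *(Sign patterns) Let $k,n\ge2$ and $K=\{1,\dots,k\}$. A family $\mathcal I$ satisfies $\overline f=\max_{I\in\mathcal I}U_I$ for all problems with $n$ variables and critical set $K$ if and only if it is $n$-universal.*

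   *Moreover, suppose a deterministic method specifies instances by the relative positions of the coefficients in their intervals and learns only their optimal values. In the worst case it needs at least $N(k,n)$ instances to reach the value $\overline f$.*
2. *(Running time) Fix an integer $M\ge2$. Distinguishing $\overline f=-1$ from $\overline f=-M$ is strongly NP-hard. Under SETH, for no $\varepsilon>0$ can this be done in time $(2-\varepsilon)^k$ times a polynomial, where $k$ is the number of critical ratios.*

*Proof.* 1. (Sign patterns) Sufficiency is Theorem 1. For necessity, put $t=\min(k,n)$. A family that is not $n$-universal misses some pattern $J\subseteq T$ with $|T|=t$. We construct a problem for each such pair $T,J$.

Impose $x\ge0$ and $x_1=1$. Denote by $y_i$, $i\in T$, the $t$ linear forms
$$x_2-2x_1,\ \dots,\ x_t-2x_1,\ \ (2t-1)x_1-x_2-\dots-x_t.$$
Their sum is one, each takes values below $-1$, and $y$ can equal any unit vector. Fix $i_0\in T$. Take $k+1$ ratios, all with numerator $-3x_1$, and with denominators
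$$B_ix=\begin{cases}y_i+(2\theta_i+1)x_1,&i\in J,\\ 2\theta_ix_1-y_i,&i\in T\setminus J,\\ y_{i_0}+\theta_ix_1,&i\in K\setminus T,\\ 3x_1,&i=k+1,\end{cases}\qquad \theta_i\in[0,1].$$
The critical ratios are exactly those in $K$. The last ratio forces $\lambda\ge-1$.

Put $I(\theta)=\{i\mid\theta_i\ge\frac12\}$. Suppose that $I(\theta)\cap T$ and $J$ differ at an index $i$. When $y$ is the $i$-th unit vector, all denominators lie in $[0,3]$. So the instance has value $-1$.

Now let $\theta$ be the indicator vector of $J$. Every feasible point has $y_i\le0$ on $T\setminus J$, so some $i\in J$ has $y_i\ge1/t$. This denominator is at least $3+1/t$, which gives $\lambda\ge-3t/(3t+1)$. Therefore $\overline f>-1$, whether or not this instance is feasible.

For any $I$, the value $U_I$ is at most the value of the instance whose $\theta$ is the indicator vector of $I$: take $s_i^\pm=B_ix$. Hence $U_I\le-1<\overline f$ unless $I\cap T=J$. This proves necessity.

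For the last claim, answer $-1$ to the first $N(k,n)-1$ queries of the method. The corresponding sets $I(\theta)$ miss some pattern $J\subseteq T$. For the problem built from this pattern, all the answers are correct and $\overline f>-1$.

2. (Running time) Take a CNF formula in Boolean variables $\xi_1,\dots,\xi_k$ with clauses $1,\dots,n-1$, none containing two opposite literals. Let $b_{ij}$ range over $[0,1]$ if clause $j$ contains $\xi_i$, and over $[-1,0]$ if it contains $\neg\xi_i$. Otherwise put $b_{ij}=0$.

Use variables $x_0,\dots,x_{n-1}\ge0$, write $\sigma=\sum_{j\ge1}x_j$, and impose $x_0+\sigma=1$. The ratio constraints are
$$-\sigma\le\lambda\,k\sum_{j\ge1}b_{ij}x_j\quad(i=1,\dots,k),\qquad -x_0-M\sigma\le\lambda(x_0+\sigma).$$
The last constraint and the point with $x_0=1$ show that every instance has value in $[-M,-1]$.

Suppose that the formula has a satisfying assignment. In row $i$ take the upper endpoints if $\xi_i$ is true, and the lower endpoints otherwise. Then $Bx\ge0$ forces $x_j=0$ for every clause satisfied by a negative literal. So every clause with $x_j>0$ contains a true positive literal, and the first $k$ denominators sum to at least $k\sigma$. If $\sigma>0$, one of them is at least $\sigma$, whence $\lambda\ge-1$. If $\sigma=0$, the last constraint gives $\lambda\ge-1$. Thus $\overline f=-1$.

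Suppose that the formula is unsatisfiable, and take $K=\{1,\dots,k\}$. For $I\subseteq K$, the assignment that is true exactly on $I$ falsifies some clause $j$. At the point with $x_j=1$ we have $B_i^+(x)=0$ for $i\in I$, and $B_i^-(x)=0$ for $i\in K\setminus I$. So $U_I\le-M$, and Theorem 1 gives $\overline f=-M$.

The construction has polynomial size, polynomially bounded integer data, and at most $k$ critical ratios. □

## 4 Denominators of unrestricted sign

We turn to the second reading,
$$h(A,B,C,c):=\inf\ \lambda\ \text{ subject to }\ Ax\le\lambda Bx,\ Cx\le c,\ x\ge0, \tag{5}$$
with no sign condition on $Bx$. Denote its extreme values by $\underline h$ and $\overline h$.

Increasing $B$ relaxes (5) at $\lambda\ge0$ and tightens it at $\lambda\le0$. This comparison, used in [5], does not need (A1). It shows that $\underline h$ is the smaller of $h(\underline A,\underline B,\underline C,\overline c)$ and $h(\underline A,\overline B,\underline C,\overline c)$. It also shows that $\overline h=h(\overline A,\overline B,\overline C,\underline c)$ if this value is negative, and $\overline h=h(\overline A,\underline B,\overline C,\underline c)$ if this value is non-negative. The next theorem shows that the remaining case is much harder.

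Call a problem (5) *almost proper* if its data are rational, only $B$ is uncertain, the set $\{x\ge0\mid Cx\le c\}$ is bounded, and (A1) holds for all ratios but one.

**Lemma 2.** *Let $\Lambda\ge1$ be an integer. Let $S$ be a finite system of non-strict inequalities in $(y,z,\lambda)\in[0,1]^d\times[0,1]^e\times[1,\Lambda]$. Assume that each inequality is affine in $(y,z)$, with coefficients that are rational polynomials in $\lambda$ of degree at most two. Put*
$$\varphi(y):=\inf\{\lambda\mid (y,z,\lambda)\text{ solves }S\text{ for some }z\}.$$
*In polynomial time one can construct an almost proper problem with $O(d+e)$ ratios and $d+1$ nondegenerate intervals such that $\overline h=\sup_{y\in[0,1]^d}\varphi(y)$.*

*Proof.* Put $y_0:=d-y_1-\dots-y_d$. Let $b_0\in[0,d+1]$ and $b_1,\dots,b_d\in[0,1]$. Minimize $\lambda$ over $(y,z)$ in the unit cube subject to
$$-1\le\lambda\le\Lambda,\qquad\lambda^2\ge1,\qquad\lambda y_j\le\lambda b_j\quad(j=0,\dots,d), \tag{6}$$
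and to the inequalities of $S$ multiplied by $\lambda+1$. Only $\lambda=-1$ and $\lambda\in[1,\Lambda]$ are possible.

Put $\eta=\sum_{j=0}^db_j-d$ and $b'=(b_1,\dots,b_d)$. At $\lambda=-1$ the constraints reduce to $y_j\ge b_j$ for $j=0,\dots,d$. They are solvable exactly when $\eta\le0$, and then the optimal value is $-1$.

For $\eta>0$ the optimal value is
$$\inf\{\varphi(y)\mid y\in[0,1]^d,\ y_j\le b_j\ (j=0,\dots,d)\}.$$
This set of points $y$ contains $b'$ and lies within $\ell_1$-distance $\eta$ of it. The function $\varphi$ is lower semicontinuous, because the solution set of $S$ is compact. So the optimal value is at most $\varphi(b')$, and it tends to $\varphi(b')$ when $b'$ is fixed and $\eta\downarrow0$. Its supremum over $b$ is therefore $\sup\varphi$.

It remains to reach the form (5). Let $w$ run through the constant $1$ and the coordinates of $(y,z)$. For $\nu=0,\dots,3$, introduce a variable $w^{(\nu)}\in[0,(\Lambda+1)^\nu]$, intended to equal $(\lambda+1)^\nu w$, and fix $1^{(0)}=1$. Impose the ratio constraints
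$$w^{(\nu+1)}-w^{(\nu)}\le\lambda w^{(\nu)}\qquad(\nu=0,1,2).$$
Add one more ratio, whose numerator and denominator are the negated sums of all these numerators and denominators. It forces equality throughout, so the variables have their intended values.

Every constraint not involving $b$ has degree at most three in $\lambda$. It is therefore linear in the new variables and goes into $Cx\le c$. The constraint $\lambda y_j\le\lambda b_j$ becomes a ratio with a linear numerator and the denominator $b_j1^{(0)}\ge0$. Only the negated sum violates (A1). □

**Theorem 3.**

1. *(Complexity) Deciding whether $\overline h$ exceeds a given integer is $\Sigma_2^p$-hard, even for almost proper problems with two nondegenerate intervals.*
2. *(Degree) For every $d\ge1$ there is an almost proper problem with $O(d)$ ratios and $\overline h=2d+1+2^{-1/2^d}$. This number is not the optimal value of any problem (5) with exact rational data and fewer than $2^d$ ratios.*

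*Proof.* 1. (Complexity) Let $\Psi(\xi,\zeta)$ be a CNF formula, with $\xi\in\{0,1\}^a$ and $\zeta\in\{0,1\}^{a'}$. It is $\Sigma_2^p$-complete to decide whether some $\xi$ makes $\Psi(\xi,\cdot)$ unsatisfiable [19].

Put $\kappa=1+a+a'$, $\omega_j=2^{\kappa-j}$ and $\Lambda=2^\kappa$. Use variables $z_j$ for $j\le\kappa$ and $z_{ij}$ for $i<j\le\kappa$, all in $[0,1]$. Write
$$\rho_j=\lambda-1-\sum_{i<j}\omega_iz_i,\qquad \pi_j=(\lambda-1)z_j-\sum_{i<j}\omega_iz_{ij},$$
and impose
$$\begin{gathered}\lambda-1=\sum_j\omega_jz_j,\qquad z_{ij}\le z_i,\quad z_{ij}\le z_j,\quad z_{ij}\ge z_i+z_j-1,\\ \pi_j\ge\omega_jz_j,\qquad \rho_j-\pi_j\le(\omega_j-1)(1-z_j).\end{gathered}$$

If $z_1,\dots,z_{j-1}$ are binary, then $z_{ij}=z_iz_j$ for $i<j$, so $\pi_j=\rho_jz_j$. A fractional $z_j$ would give both $\rho_j\ge\omega_j$ and $\rho_j\le\omega_j-1$. By induction, all $z_j$ are binary. Conversely, every binary vector extends to a solution, because then $\rho_j=\sum_{i\ge j}\omega_iz_i$.

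Identify $(z_2,\dots,z_\kappa)$ with $(\xi,\zeta)$. For each clause, require that $z_1$ plus the sum of its literals is at least one. Finally take $d=1$ and require $\langle\xi\rangle\le2^ay_1\le\langle\xi\rangle+1$, where $\langle\xi\rangle$ is the integer with binary digits $\xi$.

Every $y_1\in[0,1]$ is compatible with some $\xi$, and each $\xi$ is the only one compatible with a suitable $y_1$. Also, $\lambda\le2^{\kappa-1}$ holds exactly when $z_1=0$. So $\varphi(y_1)\le2^{\kappa-1}$ if and only if $\Psi(\xi,\cdot)$ is satisfiable for some compatible $\xi$. By Lemma 2, $\overline h>2^{\kappa-1}$ if and only if some $\Psi(\xi,\cdot)$ is unsatisfiable.

2. (Degree) Put $\Lambda=2d+2$ and $\mu_j=\lambda-2j+1$. Use variables $z_1,\dots,z_{d+1}$ with sum one, and impose $z_j\mu_j\ge0$ and $z_j(1-\mu_j)\ge0$. The intervals $[2j-1,2j]$ are disjoint, so $z$ is a unit vector. Add
$$\begin{gathered}y_j-\mu_j\ge-\Lambda(1-z_j),\qquad \mu_j^2-y_{j-1}\ge-\Lambda(1-z_j)\qquad(j=1,\dots,d),\\ \mu_{d+1}-y_d\ge-\Lambda(1-z_{d+1}),\end{gathered}$$
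where for $j=1$ the constant $\frac12$ replaces $y_{j-1}$. Each of these inequalities holds automatically when its $z_j$ is zero.

For $j\le d$, the choice $z_j=1$ is possible exactly when $y_j^2\ge y_{j-1}$. Thus $\varphi(y)=2d+1+y_d$ if $y_1^2<\frac12$ and $y_j^2<y_{j-1}$ for $j=2,\dots,d$. Otherwise $\varphi(y)\le2d$. Lemma 2 gives the stated value of $\overline h$. It has algebraic degree $2^d$ by Eisenstein's criterion.

For an exact rational problem (5) with $m$ ratios, feasibility at $\lambda$ means that a vertex exists. By Cramer's rule, this depends only on the signs of the minors of the augmented constraint matrix. These minors are rational polynomials in $\lambda$ of degree at most $m$. A finite optimal value must be a root of a nonzero one, so its degree is at most $m$. □

Encoding binary variables through one scalar and linearized products is an idea of Matsui [10]. For a single instance, feasibility at some $\lambda$ in a bounded interval is in NP by Boveroux et al. [2, Theorem 4]. Two uncertain coefficients thus make the problem hard for the second level of the polynomial hierarchy.

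## 5 Maximal tolerances

We return to (1). For $\delta\ge0$, multiply all radii $A^\Delta,\dots,D^\Delta$ by $\delta$, and write $\underline f(\delta)$, $\overline f(\delta)$, $L_J(\delta)$ and $U_I(\delta)$ for the resulting values. Let real limits $\alpha\le\beta$ enclose the optimal value of the midpoint instance. Put
$$\delta_1^*=\sup\{\delta\ge0\mid\underline f(\delta)\ge\alpha\},\qquad \delta_2^*=\sup\{\delta\ge0\mid\overline f(\delta)\le\beta\},$$
and $\delta^*=\min(\delta_1^*,\delta_2^*)$. Every tolerance below $\delta^*$ keeps all optimal values in $[\alpha,\beta]$, and no tolerance above it does. The value $\delta^*$ itself may or may not do so.

The method of [5] substitutes $\alpha$ and $\beta$ for $\lambda$. This can underestimate $\delta^*$ for two reasons. Feasibility at $\alpha$ does not imply a value below $\alpha$, and a value equal to $\beta$ need not be attained. The following lemma gives exact linear criteria instead. Its chains of vectors are modelled on facial reduction [1] and on Ramana's extended dual [15]; see also [16].

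**Lemma 3.** *Let $\gamma$ be the optimal value of (2), where $Q$ has $r$ rows, $Z=\{z\mid Gz\le g\}$, and $Qz\ge0$ is part of $Gz\le g$. Put $z^{-1}=z^{r+1}=0$ and consider the systems*
$$Gz^j\le\tau_jg,\quad\tau_j\ge0\quad(j=0,\dots,r),\qquad\tau_r=1, \tag{7}$$
$$Pz^j\le\alpha Qz^j-Qz^{j+1}\quad(j=0,\dots,r), \tag{8}$$
$$Pz^j\le\beta Qz^j+Qz^{j-1}\quad(j=0,\dots,r). \tag{9}$$

1. *We have $\gamma<\alpha$ if and only if (7), (8) is solvable.*
2. *We have $\gamma\le\beta$ if and only if (7), (9) is solvable.*

*Proof.* Let $H=\{(z,\tau)\mid Gz\le\tau g,\ \tau\ge0\}$. This is a convex cone on which $Qz\ge0$.

1. Let $z\in Z$ be feasible at $\alpha-\varepsilon$ with $\varepsilon>0$. Then $(z^j,\tau_j)=\varepsilon^{j-r}(z,1)$ solves (7), (8).

Conversely, given a solution, put $w^j=z^j+\dots+z^r$ and $w^{r+1}=0$. The supports of $Qw^0,\dots,Qw^{r+1}$ are $r+2$ nested subsets of an $r$-element set. So $Qw^j$ and $Qw^{j+1}$ have the same support for some $j\le r$, and $Qw^{j+1}\ge\varepsilon Qw^j$ for some $\varepsilon>0$. Summing (8) from $j$ to $r$ gives
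$$Pw^j\le\alpha Qw^j-Qw^{j+1}\le(\alpha-\varepsilon)Qw^j.$$
Dividing $w^j$ by $\tau_j+\dots+\tau_r\ge1$ gives a point of $Z$ feasible at $\alpha-\varepsilon$.

2. Given a solution of (7), (9) and $\varepsilon>0$, put $(z,\tau)=\sum_j\varepsilon^j(z^j,\tau_j)$. Then $\tau>0$, $z/\tau\in Z$ and $Pz\le(\beta+\varepsilon)Qz$. Hence $\gamma\le\beta$.

Conversely, let $\gamma\le\beta$. Put $S_{-1}=\emptyset$, and for $j=0,\dots,r$ define
$$\begin{aligned}H_j&=\{(z,\tau)\in H\mid(Pz-\beta Qz)_i\le0\text{ for all }i\notin S_{j-1}\},\\ S_j&=\{i\mid(Qz)_i>0\text{ for some }(z,\tau)\in H_j\}.\end{aligned}$$
By induction the sets $S_j$ increase, and they stay constant once two consecutive ones agree. Therefore $S_{r-1}=S_r=:S$.

Suppose that $\tau=0$ throughout $H_r$. Then $\tau+\sum_{i\notin S}(Qz)_i$ vanishes on $H_r$. By Farkas' lemma there is $y\ge0$, vanishing on $S$, with
$$\tau+\sum_{i\notin S}(Qz)_i\le y^T(Pz-\beta Qz)\qquad\text{for all }(z,\tau)\in H.$$
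Choose $\varepsilon>0$ with $\varepsilon y_i\le1$ for all $i$, and a point $z\in Z$ feasible at $\beta+\varepsilon$. At $(z,1)$ the right-hand side is at most $\sum_{i\notin S}(Qz)_i$, a contradiction.

So there is a point $(z^r,1)\in H_r$, and we construct the chain backwards. Given $(z^j,\tau_j)\in H_j$ with $j\ge1$, the vector $Pz^j-\beta Qz^j$ can be positive only on $S_{j-1}$. The convex cone $H_{j-1}$ contains a point at which $Qz$ is positive on all of $S_{j-1}$. A large multiple of it serves as $(z^{j-1},\tau_{j-1})$. For $j=0$, inequality (9) holds by the definition of $H_0$. □

To apply the lemma to (3) and (4), write $v\ge0$ in place of $|x|$. In (3), $v$ equals the linear expression for $|x|$ on $X_J$. In (4), it is constrained by $-v\le x\le v$. Replace each numerator by a new variable bounded below by that numerator.

Now $P$ and $Q$ do not depend on $\delta$, and the polyhedron $Z$ has the form
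$$Gz-g\le\pm\,\delta\,(G^\Delta z+g^\Delta),$$
with the plus sign for (3) and the minus sign for (4). Here $G^\Delta,g^\Delta\ge0$, and $G^\Delta$ acts only on $v$. The inequalities $v\ge0$ and $Qz\ge0$ are among the rows free of $\delta$.

Using the matrices of (3) and of (4), respectively, define
$$\begin{aligned}\delta_{1,J}:=\inf\ \delta\ \text{ subject to }\ &(8),\ \ \delta\ge0,\ \ \tau\ge0,\ \ \tau_r=1,\\ &Gz^j-\tau_jg\le\delta(G^\Delta z^j+\tau_jg^\Delta)\quad(j=0,\dots,r),\end{aligned}\tag{10}$$
$$\begin{aligned}\delta_{2,I}:=\sup\ \delta\ \text{ subject to }\ &(9),\ \ \tau\ge0,\ \ \tau_r=1,\\ &Gz^j-\tau_jg\le-\delta(G^\Delta z^j+\tau_jg^\Delta)\quad(j=0,\dots,r).\end{aligned}\tag{11}$$
The constraints free of $\delta$ imply $G^\Delta z^j+\tau_jg^\Delta\ge0$, and $\delta\ge0$ can be written as $0\le\delta\tau_r$. So (10) and (11) are real programs, with $\lambda=\delta$ and $\lambda=-\delta$, respectively. They have polynomial size, since $r\le2m$.

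**Theorem 4.** *Let $\mathcal J$, $K\supseteq E$ and $\mathcal I$ be as in Theorem 1. Put $\delta_1=\min_{J\in\mathcal J}\delta_{1,J}$ and $\delta_2=\min_{I\in\mathcal I}\delta_{2,I}$.*

1. *(Lower tolerance) We have $\delta_1=\delta_1^*$.*
2. *(Upper tolerance) We have $0\le\delta_2\le\delta_2^*$. Moreover, $\delta_2=\delta_2^*$ if $\beta\ge0$ or if $K$ contains every ratio with $B_i^\Delta\neq0$.*
3. *(Overall tolerance) If $K$ contains every ratio that is critical at some $\delta<\delta^*$, then $\min(\delta_1,\delta_2)=\delta^*$.*

*Proof.* 1. (Lower tolerance) By Lemma 3, a number $\delta\ge0$ is feasible in (10) exactly when $L_J(\delta)<\alpha$. By Theorem 1, this happens for some $J\in\mathcal J$ exactly when $\underline f(\delta)<\alpha$. Since $\underline f$ is non-increasing, the infimum of such $\delta$ is $\delta_1^*$.

2. (Upper tolerance) By Lemma 3, a number $\delta\ge0$ is feasible in (11) exactly when $U_I(\delta)\le\beta$. No ratio is critical at $\delta=0$, so zero is feasible and $\delta_2\ge0$.

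Every $\delta\in[0,\delta_2)$ is feasible for all $I\in\mathcal I$, so $\overline f(\delta)\le\beta$ by Theorem 1. Hence $\delta_2\le\delta_2^*$.

Conversely, let $0\le\delta<\delta_2^*$. Suppose that $\beta\ge0$ or that $K$ contains the ratios critical at $\delta$. Theorem 1 gives $U_I(\delta)\le\beta$ for all $I\in\mathcal I$, so $\delta\le\delta_2$.

3. (Overall tolerance) The last argument applies to every $\delta<\delta^*$. Thus $\delta^*\le\delta_2\le\delta_2^*$, and part 1 completes the proof. □

For $p=q=0$, two real programs therefore give $\delta^*$ whenever $\beta\ge0$ or (A1) holds for all $\delta<\delta^*$. Theorem 2 of [5] assumes more: at $\delta^*$ all denominators are strictly positive, and all systems $Cx\le c$, $x\ge0$ are solvable. Even then it may fall short of $\delta^*$.

**Example 2.** In both problems below, the only uncertain coefficient is $a\in[1-\delta,1+\delta]$, and the assumptions of [5] hold.

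First take $x_1=1$, the two ratios $x_1/x_1$ and $ax_1/x_1$, and $[\alpha,\beta]=[1,10]$. The optimal value is $\max(1,a)$. The lower tolerance of [5] is zero, whereas Theorem 4 gives $\delta_1=\infty$ and $\delta^*=\delta_2=9$.

Next take $x_1=1$, $x_2\ge1$, the single ratio $(ax_1+x_2)/x_2$, and $[\alpha,\beta]=[0,1]$. The optimal value is $\min(1,1+a)$, and it is not attained for $a>0$. The upper tolerance program of [5] returns $-1$. Theorem 4 gives $\delta_2=\infty$ and $\delta^*=\delta_1=2$.
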